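\documentclass[12pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,bottom=3cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:} }{\hfill$\blacksquare$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Accessibility and controllability of discrete-time linear systems on Lie groups: semisimple groups and elliptic drifts}
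\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which automorphisms $f$ of a connected Lie group every accessible discrete-time linear system with drift $f$ is controllable. On a semisimple group this holds exactly when the fixed point group of $f$ has compact identity component. On an arbitrary connected Lie group, with the eigenvalues of $df$ of modulus one, we give a sufficient condition, and a necessary and sufficient one when $df$ is diagonalizable. We also show that sampling a continuous-time linear system on a semisimple group preserves accessibility for every period if the control vectors are $\ad$-semisimple. On compact semisimple groups it always preserves controllability.
\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group and $f$ an automorphism of $G$. A discrete-time linear system with drift $f$, as defined by Colonius, Cossich and Santana \cite{CCS}, is a system
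\[
\Sigma:\ x_{k+1}=b(u_k)f(x_k),\qquad u_k\in U,
\]
where $U\subset\R^m$ is a compact convex neighborhood of $0$ and $b:U\to G$ is smooth with $b(0)=e$. The general controllability theorems for these systems assume that the set $\RR$ reachable from $e$ is open and that the eigenvalues of $df=(df)_e$ have modulus one. Solvable groups are treated in \cite{solv}. Cavalheiro, Cossich and Santana \cite{source} treat groups with finite semisimple center, with $df$ a product of exponentials of commuting derivations with imaginary spectrum.

Openness is the hypothesis that is hard to verify. The available algebraic test is the ad-rank condition of Cavalheiro, Santana and Viscovini \cite{CSV}, and for an inner drift on a semisimple group it requires at least as many inputs as the rank. The weaker property $\inte\RR\neq\emptyset$, called accessibility, is characterized in \cite{CSV} by a Lie algebra rank condition. We therefore ask: \emph{for which drifts is every accessible system controllable?} Euclidean models for this question are the results of Evans and Murthy \cite{EM} on one-sided controls and of Sontag \cite{S84} on bounded controls.

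In continuous time, openness is assumed at the identity by Ayala and Da Silva \cite{AD}, and at some point by Da Silva \cite{D26}. Da Silva and Rojas \cite{DR} obtain control sets on nilpotent groups from the rank condition and a compactness assumption on the drift, of which the hypothesis in Theorem \ref{thmA} is a discrete analogue (see \cite{D26} for references on solvable groups). There is also the classical recurrence argument (see Jurdjevic and Sussmann \cite{JS}), which relies on symmetric inputs. For $\Sigma$, recurrence of the drift is not enough, as $x_{k+1}=x_k+u_k^2$ shows.

Write $\Fix_0(f)$ for the identity component of the fixed point group of $f$. Call $f$ \emph{elliptic} if $df$ is diagonalizable over $\C$ with eigenvalues of modulus one. Our main results answer the question in two settings. The first is Theorem \ref{thmB}: \textit{if $G$ is semisimple and $f$ is any automorphism, then every accessible system with drift $f$ is controllable if and only if $\Fix_0(f)$ is compact.} The second is Theorem \ref{thmC}: \textit{if $G$ is any connected Lie group and $f$ is elliptic, the same property holds if and only if the compactness condition holds on the largest reductive quotient of $G$ and $(G,f)$ has no conal factor.} A conal factor is a certain affine action preserving a convex cone (Definition \ref{conal}). In both settings, when the condition fails there is an accessible analytic system with one input whose reachable set is not open. We do not assume that the center is finite or that $f$ is inner.

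For non-elliptic drifts on non-semisimple groups we have only a sufficient condition, Theorem \ref{thmA}, which assumes eigenvalues of modulus one. Example \ref{heis} shows that Theorem \ref{thmC} does not extend to such drifts as it stands.

It is observed in \cite{source} that sampling a continuous-time linear system gives a system of the form $\Sigma$. On $\R^n$ certain resonant periods destroy controllability (Kalman, Ho and Narendra \cite{KHN}), and Sontag \cite{S86} gave a non-resonance condition under which bilinear systems remain accessible. Theorem \ref{thmD} shows that \textit{under the rank condition, if the control vectors are $\ad$-semisimple, the only periods that destroy accessibility are those that do so on the abelianization of the Lie algebra.} In particular a controllable system on a compact semisimple group stays controllable for every sampling period.

Section 2 collects notation and standard facts. Section 3 contains the sufficient condition and the two characterizations. Sampling is treated in Section 4, and Section 5 gives examples, beginning with $\mathrm{SL}_2(\R)$.

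\section{Preliminaries}

\subsection{General properties}

Throughout, $G$ is a connected Lie group with Lie algebra $\g$. In the notation of \cite{source}, $f=f_0$ and $b(u)=f_u(e)$. The set $B=b(U)$ is compact, connected and contains $e$. The points reachable from $x$ in $k$ steps form the set $\RR_kf^k(x)$, where
\[
\RR_k=Bf(B)\cdots f^{k-1}(B),\qquad \RR=\bigcup_{k\ge1}\RR_k .
\]
It follows that
\begin{equation}\label{basic}
\RR_k\cup f(\RR_k)\subset\RR_{k+1},\qquad \RR_{k+l}=\RR_kf^k(\RR_l).
\end{equation}

\begin{definition}
The system $\Sigma$ is accessible if $\inte\RR\neq\emptyset$. It is controllable if every point of $G$ can be reached from every other point.
\end{definition}

By Baire's theorem, $\Sigma$ is accessible exactly when some $\RR_k$ has nonempty interior.

\begin{remark}\label{reverse}\rm
The points that can be steered to $e$ in $k$ steps form the set $f^{-k}(\RR_k^{-1})$. This is the $k$-step reachable set of the system with drift $f^{-1}$ and input map $f^{-1}(b(u)^{-1})$, which is accessible if $\Sigma$ is. Our conditions on the drift are all unchanged when $f$ is replaced by $f^{-1}$. To show that they make every accessible system controllable, it is therefore enough to show that they give $\RR=G$ for every accessible system.
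\end{remark}

Let $\h$ be the smallest $df$-invariant subalgebra of $\g$ containing the right logarithmic derivatives $\partial_jb(u)\,b(u)^{-1}$, for $u\in\inte U$ and $1\le j\le m$. Let $G_\h$ be the corresponding connected Lie subgroup. The next statement is \cite[Proposition 3.7, Corollary 3.16 and Theorem 3.17]{CSV}.

\begin{theorem}\label{rank}
We have $b(U)\subset G_\h$, and $\Sigma$ is accessible if and only if $\h=\g$.
\end{theorem}

\begin{lemma}\label{poly}
Let $X_1,\dots,X_n$ be a basis of $\g$, let $Z\in\g$ and let $M\ge2$ be an integer. For every drift and every $\varepsilon>0$, the system with $U=[-\varepsilon,\varepsilon]$ and
\begin{equation}\label{input}
b(u)=\exp\Big(u^2Z+\sum_{j=1}^nu^{M+j}X_j\Big)
\end{equation}
is accessible.
\end{lemma}

\begin{proof}
The map $b$ takes values in $G_\h$, so it is smooth as a map into $G_\h$. Hence the polynomial in (\ref{input}) lies in $\h$ for small $u$. So do its coefficients, and $\h=\g$.
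\end{proof}

A subgroup $V$ is called \emph{invariant} if $f(V)=V$. If $V$ is closed, normal and invariant, then $\Sigma$ projects to a linear system on $G/V$ whose reachable set is the image of $\RR$. This system is accessible if $\Sigma$ is.

\begin{lemma}\label{cosets}
Let $\Sigma$ be accessible.
\begin{itemize}
\item[1-] If $\RR$ is dense, then $\RR=G$.
\item[2-] Let $V$ be a closed normal invariant subgroup with $\RR V=G$. Then $V$ meets $\inte\RR_k$ for all large $k$. If $V\subset\RR$, then $\RR=G$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a nonempty open set $O\subset\RR_k$. By (\ref{basic}), $Of^k(\RR_l)\subset\inte\RR_{k+l}$ for all $l$. If $\RR$ is dense, then $Of^k(\RR)=G$. If $\RR V=G$, then $Of^k(\RR)V=G$, so $Of^k(\RR)$ meets $V$. If moreover $V\subset\RR$, then $\RR_lV=\RR_lf^l(V)\subset\RR$ for all $l$.
\end{proof}

\subsection{Automorphisms}

We use standard structure theory, for which see \cite{Ho,Kn}. The group $\Fix_0(f)$ is closed and has Lie algebra $\ker(df-I)$. Let $\g_1$ be the generalized eigenspace of $df$ for the eigenvalue $1$, and let $G_1\supset\Fix_0(f)$ be the group generated by $\exp\g_1$.

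The group $\mathrm{Aut}(G)$ is a closed subgroup of $\mathrm{GL}(\g)$. So when $f$ is elliptic, the closure $\Theta$ of $\{f^k:k\in\Z\}$ is a compact group of automorphisms.

When $\g$ is semisimple, the multiplicative Jordan decomposition has the form
\begin{equation}\label{jordan}
df=\sigma\,e^{\ad H}e^{\ad N}.
\end{equation}
Here $\sigma$ is an elliptic automorphism fixing $H$ and $N$, the map $\ad H$ is diagonalizable over $\R$, the map $\ad N$ is nilpotent, and $[H,N]=0$. Both $H$ and $N$ are fixed by $df$. If $\Fix_0(f)$ is compact, then $e^{t\ad H}$ and $e^{t\ad N}$ are bounded for $t\in\R$, so $H=N=0$ and $f$ is elliptic.

When $G$ is not semisimple, it has a nontrivial closed connected abelian normal invariant subgroup, for instance the closure of the last nontrivial term in the derived series of the radical. One of least dimension will be called a \emph{minimal subgroup}. Since the maximal torus of such a group is characteristic, a minimal subgroup is a torus or a vector group. In the second case, $f$ and the conjugations of $G$ together act irreducibly on it.

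\section{Conditions for controllability}

\subsection{Semigroups and a sufficient condition}

As in \cite{AD,source}, the semisimple part is handled through a semigroup. We use that a small perturbation of an elliptic automorphism with compact $\Fix_0(f)$ is again recurrent. This is the mechanism behind strong stability in Krein's theory \cite{YS}; see Hedicke and Neeb \cite{HN} for general Lie groups.

\begin{proposition}\label{semigroup}
Let $f$ be elliptic. Then $S=\overline{\RR}$ is a connected semigroup with $f(S)=S$. If $\Fix_0(f)$ is compact, then $S$ is a group.
\end{proposition}

\begin{proof}
The set $\RR$ is an increasing union of connected sets, so $S$ is connected. By (\ref{basic}), $f(S)\subset S$. In the compact group $\Theta$, the element $f^{-1}$ is a limit of positive powers of $f$, so $f(S)=S$. Hence $\RR_kS=\RR_kf^k(S)\subset S$ for all $k$, and $S$ is a semigroup.

Suppose that $\Fix_0(f)$ is compact. The map
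\[
G\times\Fix_0(f)\to G,\qquad (x,y)\mapsto xyf(x)^{-1},
\]
has differential $(X,Y)\mapsto(I-df)X+Y$ at $(e,e)$. This is onto because $df$ is diagonalizable. So the image contains an open neighborhood $\Omega$ of $e$. For $s=xyf(x)^{-1}\in S\cap\Omega$ we have
\[
sf(s)\cdots f^{n-1}(s)=xy^nf^n(x)^{-1}.
\]
By compactness there are $n_j\to\infty$ with $y^{n_j}\to e$ and $f^{n_j}\to\mathrm{id}$. Then $f(s)\cdots f^{n_j-1}(s)\to s^{-1}$, so $s^{-1}\in S$.

Thus the closed group $E=S\cap S^{-1}$ contains $S\cap\Omega$. If $g\in E$ and $s\in S\cap\Omega g$, then $sg^{-1}\in S\cap\Omega$, so $s\in E$. Therefore $E$ is open and closed in $S$, and $E=S$.
\end{proof}

\begin{lemma}\label{layer}
Let $\Sigma$ be accessible and let all eigenvalues of $df$ have modulus one. Let $V$ be a closed normal invariant subgroup with $\RR V=G$. Suppose that $V$ is a torus, or a vector group on which $1$ is not an eigenvalue of $f$. Then $\RR=G$.
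\end{lemma}

\begin{proof}
Let $A$ be a linear map of a real vector space with all eigenvalues of modulus one, and let $D$ be an open ball centered at $0$. The increasing open convex sets
\[
D_n(A)=D+AD+\dots+A^{n-1}D
\]
cover the space. Otherwise some functional $\xi\ne0$ is bounded above on their union. Then $\sum_j\|\xi A^j\|<\infty$, so $\xi A^j\to0$, which forces an eigenvalue of modulus less than one.

By Lemma \ref{cosets}, $O=V\cap\inte\RR_k$ is nonempty for large $k$. By (\ref{basic}),
\[
O_n=Of^k(O)\cdots f^{(n-1)k}(O)\subset\RR .
\]
Let $A$ be the restriction of $df^k$ to the Lie algebra of $V$. If $V$ is a torus and $D$ is small, then $O_n$ contains a translate of $\exp D_n(A)$. By compactness this is all of $V$ for large $n$.

If $V$ is a vector group, take for $k$ a large prime, so that $1$ is not an eigenvalue of $A$. Choose $w$ and $D$ with $w+D+D\subset O$, and put $p=(I-A)^{-1}w$. Then
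\[
O_n\supset p-A^np+D_n(A)+D_n(A).
\]
Let $v\in V$. For large $n$ we have $v-p\in D_n(A)$ and $Ap\in D_n(A^{-1})$. The second relation says that $A^np\in D_n(A)$. Hence $v\in O_n$.

In both cases $V\subset\RR$, and Lemma \ref{cosets} gives $\RR=G$.
\end{proof}

\begin{theorem}\label{thmA}
Let $G$ be a connected Lie group. Suppose that all eigenvalues of $df$ have modulus one and that $G_1$ has compact closure. Then a linear system with drift $f$ is controllable if and only if it is accessible, that is, if and only if $\h=\g$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be accessible. By Remark \ref{reverse} it suffices to prove $\RR=G$, and we use induction on $\dim G$.

If $G$ is semisimple, then $f$ is elliptic because $\Fix_0(f)$ is compact. By Proposition \ref{semigroup}, $\overline\RR$ is a subgroup with nonempty interior, so it equals $G$. Lemma \ref{cosets} gives $\RR=G$.

Otherwise let $V$ be a minimal subgroup. Generalized eigenspaces project onto generalized eigenspaces, so the hypotheses pass to $G/V$, and $\RR V=G$ by induction. If $V$ is a vector group, then $f$ fixes no line of $V$ pointwise, since such a line would be a closed noncompact subgroup contained in $G_1$. So Lemma \ref{layer} applies.
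\end{proof}

\subsection{Semisimple groups}

For the converse we construct systems that cannot move against a fixed direction $Z$. The use of invariant cones in representations as obstructions is classical; see \cite{RSS}. We call $G$ \emph{reductive} if $\g$ is reductive.

\begin{proposition}\label{obstruction}
Suppose that $G$ is semisimple, or that $G$ is reductive and $f$ is elliptic. If $\Fix_0(f)$ is not compact, there are $Z\in\g$ and an integer $M\ge2$ with the following property. If
\[
b(u)=\exp\big(u^2Z+O(|u|^{M+1})\big)\qquad(u\in\R,\ u\to0)
\]
and $U=[-\varepsilon,\varepsilon]$ is small enough, then $\exp(-sZ)\notin\RR$ for all $s>0$. In particular $\RR$ is not open.
\end{proposition}

\begin{proof}
Write $df$ as in (\ref{jordan}), with $H=N=0$ if $f$ is elliptic. We let $G$, $\g$ and $df$ act on an exterior power $W=\bigwedge^d\g$, the first two through the adjoint representation. Let $T$ be a nonzero multiple of $\bigwedge^d df$. An element $b_1f(b_2)\cdots f^{k-1}(b_k)$ of $\RR$ acts on $W$ as $b_1T\,b_2T\cdots b_kT\,T^{-k}$. So for any set $C\subset W$ and any $v_0\in C$,
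\begin{equation}\label{trap}
Tv_0=v_0,\quad TC\subset C,\quad BC\subset C\qquad\Longrightarrow\qquad\RR v_0\subset C .
\end{equation}

\textbf{Case 1: $N=0$, and $df$ fixes some $Z$ with $\ad Z$ nonzero and diagonalizable over $\R$.} If $H\neq0$ we take $Z=H$. Let $\mathfrak u$ be the sum of the eigenspaces of $\ad Z$ with positive eigenvalue. Put $d=\dim\mathfrak u\ge 1$, and let $v_0$ span $\bigwedge^d\mathfrak u$. Then $Zv_0=av_0$ with $a>0$, and $W=\R v_0\oplus W'$, where $W'$ is the sum of the other eigenspaces of $Z$. Their eigenvalues are at most some $a'<a$.

The vector $v_0$ is an eigenvector of $df$, and we normalize $T$ by $Tv_0=v_0$. Choose a $\sigma$-invariant Euclidean norm for which the eigenspaces of $Z$ are orthogonal. Then $\|T|_{W'}\|\le1$, so $T$ maps
\[
C=\{tv_0+w:\ w\in W',\ t\ge\max(1,|w|)\}
\]
into itself. Take $M=2$ and $s=u^2$. Then $b(u)$ acts as $e^{sZ}+o(s)$. It sends $tv_0+w\in C$ to $t'v_0+w'$ with
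\[
t'\ge t(e^{sa}-o(s)),\qquad |w'|\le t(e^{sa'}+o(s)),
\]
uniformly on $C$. Hence $BC\subset C$ for small $\varepsilon$. Since $\exp(-sZ)v_0=e^{-sa}v_0\notin C$, (\ref{trap}) gives the claim.

\textbf{Case 2: $N\neq0$.} The fixed subalgebra of the semisimple automorphism $\sigma e^{\ad H}$ is reductive in $\g$ and contains $N$. By the Jacobson--Morozov theorem it contains an $\mathfrak{sl}_2$-triple $(N,H_0,N^-)$. This triple is fixed by $\sigma$ and commutes with $H$.

Let $\mathfrak u$ be the sum of the joint eigenspaces of $(\ad H,\ad H_0)$ whose pair of eigenvalues is lexicographically positive. Put $d=\dim\mathfrak u$, and let $v_0$ span $\bigwedge^d\mathfrak u$. The pair $(a,\nu)$ of eigenvalues of $v_0$ is the lexicographically largest in $W$ and has multiplicity one. So $v_0$ is a highest weight vector for $\mathfrak{sl}_2$, and $\sigma v_0=\pm v_0$. The trace of $\ad H_0$ vanishes on each eigenspace of $\ad H$. Hence $\nu$ is the sum of the positive eigenvalues of $\ad H_0$ on $\ker\ad H$, and $\nu\ge2$.

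Let $P$ be the $\mathfrak{sl}_2$-module generated by $v_0$. We identify it with the $\nu$-th symmetric power of $\R^2=\R x\oplus\R y$, with $v_0=x^\nu$. For $p\in P$, write $p\ge0$ if its coefficients are nonnegative, and let $\ell(p)$ be their sum. Put $q=(x+y)^\nu$. We have a decomposition
\[
W=P\oplus W',\qquad W'=W_1\oplus W_2,
\]
invariant under $\sigma$, $H$ and $\mathfrak{sl}_2$. Here $P\oplus W_1$ is the $a$-eigenspace of $H$, the highest weights in $W_1$ are at most $\nu-1$, and the eigenvalues of $H$ on $W_2$ are less than $a$.

Normalize $T$ by $Tv_0=v_0$. Then $T=e^N$ on $P$, $T=\pm\sigma e^N$ on $W_1$, and the spectral radius of $T$ on $W_2$ is less than one. Give each eigenspace of $H$ in $W_2$ a norm with $\|T\|\le1$. Give $P$ and $W_1$ any norms, and give $W$ the sum of all these norms. Set
\[
Z=N+N^-+\kappa H,\qquad T_s=e^{-s\kappa a}e^{sZ}\quad(s\ge0),
\]
with $\kappa$ so large that $\|T_s|_{W_2}\|\le e^{-s}$ for all $s\ge0$. Let $\widetilde T_s$ be equal to $T_s$ on $P$ and to $e^sT_s$ on $W'$. Let $\Gamma$ be the monoid generated by $T$ and all the $\widetilde T_s$. We claim that, for some constant $c_0>0$,
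\begin{equation}\label{dom}
|\gamma w|\le c_0|w|\,\ell(\gamma q)\qquad(\gamma\in\Gamma,\ w\in W').
\end{equation}

Write $\gamma$ as a word in the generators, and let $\tau$ be the sum of the parameters $s$ that occur. Let $g\in\mathrm{SL}_2(\R)$ be the same word in the matrices
\[
\begin{bmatrix}1&1\\0&1\end{bmatrix}\quad\text{and}\quad
g_s=\begin{bmatrix}\cosh s&\sinh s\\ \sinh s&\cosh s\end{bmatrix}.
\]
Then $g\ge g_\tau$ entrywise, so the Euclidean operator norm satisfies $\|g\|\ge e^\tau$. On $P$ we have $\gamma=g$. Thus $\ell(\gamma q)$ is the $\nu$-th power of the sum of the entries of $g$, and is at least $\|g\|^\nu$. On $W_1$ we have $\gamma=e^\tau(\pm\sigma)^jg$ for some $j$, and its norm is at most a constant times $e^\tau\|g\|^{\nu-1}\le\|g\|^\nu$. On $W_2$ the norm of $\gamma$ is at most $1$. This proves (\ref{dom}).

Now consider the convex cone
\[
C=\{p+w\in P\oplus W':\ p\ge0,\ \ |\gamma w|\le\ell(\gamma p)\text{ for all }\gamma\in\Gamma\}.
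\]
It is mapped into itself by $\Gamma$ and contains every $p\ge0$. By (\ref{dom}) it contains all $p+w$ with $p\ge q/2$ and $|w|\le1/(2c_0)$, so $q\in\inte C$. Taking $\gamma=I$ gives a constant $c_1$ with $|z|\le c_1\ell(p)$ for $z=p+w\in C$.

Let $0<s\le1$ and $z=p+w\in C$. All entries of $g_s$ are at least $s$, so $T_sp\ge s^\nu\ell(p)q$. Since $1-e^{-s}\ge s/2$,
\[
T_sz=e^{-s}\widetilde T_sz+(1-e^{-s})T_sp\ \in\ C+\tfrac12s^{\nu+1}\ell(p)\,q .
\]
Therefore any operator $T_s+o(s^{\nu+1})$ maps $C$ into itself for small $s$. With $M=2\nu+2$ and $s=u^2$, the element $b(u)$ acts as a positive multiple of such an operator. By (\ref{trap}), $\RR v_0\subset C$. On the other hand, $\exp(-sZ)v_0$ is a positive multiple of $(x\cosh s-y\sinh s)^\nu$. For $s>0$ this has a negative coefficient, so it is not in $C$.

\textbf{Case 3: neither of the above.} Now $df=\sigma$ is elliptic, so it preserves a Cartan decomposition $\g=\mathfrak k\oplus\mathfrak p$, where the center of $\g$ is included in $\mathfrak k$. As we are not in Case 1, $df$ fixes no nonzero vector of $\mathfrak p$. Hence $\Fix_0(f)$ lies in the connected subgroup $K$ with Lie algebra $\mathfrak k$.

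The group $K$ is closed, contains the center of $G$ and is compact modulo that center. It is the direct product of a compact group and a vector group. Since $\Fix_0(f)$ is closed and noncompact, there are a continuous homomorphism $\chi:K\to\R$ and a $df$-fixed $Z\in\mathfrak k$ with $d\chi(Z)=1$.

Let $G=KQ$ be an Iwasawa decomposition, with $Q$ the solvable factor. Define $\psi(kq)=\chi(k)$ for $k\in K$, $q\in Q$. The function
\[
(Y\psi)(g)=\frac{d}{dt}\Big|_{t=0}\psi(\exp(tY)g)
\]
is linear in $Y$, and is unchanged when $g$ is multiplied on the right by $Q$ or by the center of $G$. By compactness, $|Y\psi|\le c|Y|$ on $G$ for some $c>0$, where we use a $df$-invariant norm on $\g$. Also $Z\psi\equiv1$. Hence
\[
\psi(\exp(sY)g)\ge\psi(g)\qquad\text{whenever } s\ge0,\ |Y-Z|\le1/c .
\]
With $M=2$ and $\varepsilon$ small, every $f^j(b(u))$ is such an element $\exp(sY)$. So $\psi\ge0$ on $\RR$, whereas $\psi(\exp(-sZ))=-s$.
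\end{proof}

\begin{theorem}\label{thmB}
Let $f$ be any automorphism of a connected semisimple Lie group. The following are equivalent.
\begin{itemize}
\item[1-] Every accessible linear system with drift $f$ is controllable.
\item[2-] Every accessible analytic linear system with drift $f$ and one input has open reachable set.
\item[3-] $\Fix_0(f)$ is compact.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. If 3 fails, apply Proposition \ref{obstruction} to the input map (\ref{input}). By Lemma \ref{poly} the system is accessible, so 2 fails. If 3 holds, then $f$ is elliptic, so $G_1=\Fix_0(f)$ and Theorem \ref{thmA} gives 1.
\end{proof}

\subsection{Elliptic drifts on arbitrary groups}

Let $R$ be the radical of $G$. The largest reductive quotient of $G$ is
\[
G_{\rm red}=G/\overline{[G,R]},
\]
and we write $f_{\rm red}$ for the automorphism induced on it. Besides the obstruction of Proposition \ref{obstruction} on this quotient, there is one that comes from the radical. A convex cone $C$ is \emph{pointed} if $C\cap-C=\{0\}$.

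\begin{definition}\label{conal}
A conal factor of $(G,f)$ is a continuous affine action $g\cdot v=\rho(g)v+c(g)$ on a finite-dimensional real vector space $V\ne0$, together with $A\in\mathrm{GL}(V)$, such that
\begin{itemize}
\item[1-] $f(g)\cdot Av=A(g\cdot v)$ for all $g\in G$ and $v\in V$;
\item[2-] every translation of $V$ is induced by an element of $G$;
\item[3-] the group generated by $\rho(G)$ and $A$ is irreducible and preserves a closed pointed convex cone with nonempty interior.
\end{itemize}
\end{definition}

We need Lawson's description of maximal subsemigroups \cite{La} (see also \cite[Chapter V]{HHL}) in the following form.

\begin{lemma}[Lawson]\label{lawson}
Let $S$ be a proper subsemigroup with nonempty interior of a connected solvable Lie group. Then the group has a continuous transitive action on $\R$ by increasing affine maps such that $s\cdot0\ge0$ for all $s\in S$.
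\end{lemma}

\begin{theorem}\label{thmC}
Let $f$ be an elliptic automorphism of any connected Lie group $G$. The following are equivalent.
\begin{itemize}
\item[1-] Every accessible linear system with drift $f$ is controllable.
\item[2-] Every accessible analytic linear system with drift $f$ and one input has open reachable set.
\item[3-] $\Fix_0(f_{\rm red})$ is compact and $(G,f)$ has no conal factor.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Next we show that 2 implies 3. Suppose that $\Fix_0(f_{\rm red})$ is not compact. Take the data of Proposition \ref{obstruction} for $G_{\rm red}$, lift $Z$ to $\g$, and use the accessible system (\ref{input}). For small $\varepsilon$ the image of $\RR$ in $G_{\rm red}$ is not open, so $\RR$ is not open.

Suppose instead that there is a conal factor, with cone $C$. The action is transitive, so $c$ is a submersion. Choose $Z$ with $dc_e(Z)\in\inte C$ and use (\ref{input}) with $M=2$. Then $c(b(u))=u^2dc_e(Z)+O(|u|^3)\in C$ for small $u$. The set $c^{-1}(C)$ is an $f$-invariant semigroup, so it contains $\RR$. It is not a neighborhood of $e$, so again $\RR$ is not open.

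Now assume 3, and let $\Sigma$ be accessible. We prove $\RR=G$ by induction on $\dim G$. The semisimple case is Theorem \ref{thmB}. Otherwise let $V\subset R$ be a minimal subgroup. Condition 3 passes to $G/V$. Indeed, conal factors pull back, $(G/V)_{\rm red}$ is a quotient of $G_{\rm red}$, and fixed vectors of a diagonalizable map lift from quotients. Hence $\RR V=G$.

By Lemma \ref{layer} we may assume that $V$ is a vector group. Let $\rho$ be the action of $G$ on $V$ by conjugation, and put $A=f|_V$. Let $S=\overline\RR$, which is an invariant semigroup by Proposition \ref{semigroup}. Assume $\RR\neq G$. Then $S\neq G$ by Lemma \ref{cosets}, and we derive a contradiction in three steps.

\textbf{Step 1: an invariant cone.} Let $C$ be the closed convex cone generated by $S\cap V$. By Lemma \ref{cosets}, $S\cap V$ has an interior point $w$ relative to $V$.

Suppose that $C=V$. A dense convex cone is the whole space, so $-w=\sum t_is_i$ with $t_i>0$ and $s_i\in S\cap V$. Moving $w$ slightly, we may take the $t_i$ rational. Clearing denominators shows that $0$ is interior to $S\cap V$ in $V$. Then $V\subset S$ and $G=SV=S$, a contradiction. So $C\ne V$.

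Clearly $AC=C$. Given $g\in G$, choose $s_1\in S\cap gV$ and $s_2\in S\cap g^{-1}V$. For $v\in S\cap V$, writing $V$ additively on the right-hand side,
\[
s_1v^ns_2=n\rho(g)v+s_1s_2\in S\cap V .
\]
Dividing by $n$ and letting $n\to\infty$ gives $\rho(g)C\subset C$. By irreducibility, $C\cap-C=\{0\}$.

\textbf{Step 2: a cocycle on the radical.} By a cocycle we mean a continuous map $c$ into $V$ with $c(gh)=c(g)+\rho(g)c(h)$. We construct one on $R$ with $c|_V=\mathrm{id}$.

The group $\rho(R)$ is normal in an irreducible group, so it is completely reducible. By Lie's theorem it is abelian. A commuting family of invertible maps preserving a nonzero closed pointed cone has a common eigenvector in the cone: apply the Perron--Frobenius theorem repeatedly, intersecting the cone with eigenspaces. So the dual cone $C^*$ contains a common eigenvector of $R$. The set of all such eigenvectors is preserved by $G$ and $A$, so it spans $V^*$. Choose a basis $\xi_1,\dots,\xi_r$ of $V^*$ from this set.

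Fix $\xi=\xi_i$. Then $V_\xi=\ker\xi$ is normal in $R$, and $S_\xi=(S\cap R)V_\xi$ is a subsemigroup of $R$. It has nonempty interior in $R$ by Lemma \ref{cosets}, and $S_\xi V=R$. It is proper because $\xi\ge0$ on $S_\xi\cap V$. Lemma \ref{lawson} gives a transitive action $g\cdot t=\alpha_i(g)t+\beta_i(g)$ of $R$ on $\R$, with $\alpha_i>0$ and with $\beta_i\ge0$ on $S_\xi$.

The subgroup $V_\xi$ lies in $S_\xi$, so it fixes $0$. The group $V$ does not fix $0$, since otherwise $\beta_i\ge0$ on $S_\xi V=R$. Moreover $V$ acts by translations. Otherwise, being abelian, it would have a unique fixed point, and $R$ would fix that point because $V$ is normal. So $\beta_i|_V$ is a nonzero multiple of $\xi_i$, and after rescaling we may assume $\beta_i|_V=\xi_i$. Conjugating translations gives $\xi_i\circ\rho(g)=\alpha_i(g)\xi_i$. The map $c:R\to V$ defined by $\xi_i\circ c=\beta_i$ for all $i$ is the required cocycle.

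\textbf{Step 3: extension to $G$.} Let $L$ be a Levi subgroup. A cocycle on $R$ is smooth and is determined by its differential at $e$. So the cocycles whose restriction to $V$ is a multiple of the identity form a finite-dimensional space. The group $L$ acts on it by $(lc)(g)=\rho(l)c(l^{-1}gl)$, without changing the restriction to $V$. By Weyl's theorem we can choose $c$ fixed by $L$, with $c|_V=\mathrm{id}$.

The subspace $V^G$ of vectors fixed by $\rho(G)$ is $V$ or $0$, by irreducibility. Suppose that $V^G=V$. Then $c$ is a homomorphism invariant under conjugation by $G=RL$. It therefore descends to the closed subgroup $R/\overline{[G,R]}$ of $G_{\rm red}$. The map $A$ has an eigenvector $v\in C$, and its eigenvalue is $1$ because $f$ is elliptic. The image of $\R v$ in $G_{\rm red}$ lies in the compact group $\Fix_0(f_{\rm red})$. Yet $c$ is unbounded on it, a contradiction.

Hence $V^G=0$. The map $\tilde c(g,l)=c(g)$ is a cocycle on the covering group $R\rtimes L$ of $G$. If $z$ is in the kernel of the covering, then $z$ is central and $\rho(z)=I$. Comparing $\tilde c(zx)$ with $\tilde c(xz)$ gives $\tilde c(z)\in V^G=0$. So $\tilde c$ descends to a cocycle $c$ on $G$. Averaging over the compact group $\Theta$ gives a cocycle
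\[
\bar c(g)=\int_\Theta\theta^{-1}\big(c(\theta(g))\big)\,d\theta
\]
with $\bar c|_V=\mathrm{id}$ and $\bar c\circ f=A\bar c$. Together with $\rho$, $A$ and $C$, it defines a conal factor. This contradicts 3.
\end{proof}

\section{Sampling of continuous-time systems}

Consider the continuous-time linear system
\begin{equation}\label{ode}
\dot x=\mathcal X(x)+\sum_{j=1}^mu_jY_j(x),\qquad u\in U.
\end{equation}
The $Y_j\in\g$ are regarded as right-invariant vector fields. The flow $\phi_t$ of $\mathcal X$ consists of automorphisms, and $d\phi_t=e^{t\DD}$ for a derivation $\DD$. The \emph{rank condition}, which is necessary for controllability, says that $\g$ is the smallest $\DD$-invariant subalgebra containing the $Y_j$.

Holding the control constant on intervals of length $\delta>0$ gives a discrete-time linear system $\Sigma_\delta$ with $f=\phi_\delta$. Put $Y_u=\sum u_jY_j$. In the group $G\rtimes_\phi\R$ we have $(b(u),\delta)=\exp\delta(Y_u,1)$. Hence
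\begin{equation}\label{sampled}
\Ad(b(u))\circ df=e^{\delta(\DD+\ad Y_u)},\qquad
\partial_jb(u)\,b(u)^{-1}=\int_0^\delta e^{t(\DD+\ad Y_u)}Y_j\,dt .
\end{equation}

The next lemma is in the spirit of the work of Motzkin and Taussky \cite{MT} on matrix pencils.

\begin{lemma}\label{pencil}
Let $A_0,A_1$ be complex square matrices, with $A_1$ diagonalizable. Suppose that $w\ne0$ is an eigenvector of $e^{A_0+tA_1}$ for all $t$ in a nonempty open real interval. Then $A_1$ acts as a scalar on the span of the vectors $A_0^kw$, $k\ge0$.
\end{lemma}

\begin{proof}
Put $A(t)=A_0+tA_1$. By analytic continuation, $e^{A(t)}w=\chi(t)w$ for all $t\in\C$. The function $\chi$ is entire, has no zeros and is of exponential type, so $\chi(t)=e^{\alpha+\beta t}$. Subtracting scalars from $A_0$ and $A_1$, we may assume $\chi\equiv1$.

On the cyclic subspace generated by $w$ under $A(t)$ we have $e^{A(t)}=I$. So $A(t)$ is diagonalizable there, with eigenvalues in $2\pi i\Z$. For $|t|\le1$ these lie in a fixed finite set of distinct numbers $\lambda_1,\dots,\lambda_r$. Thus $\prod_k(A(t)-\lambda_k)w=0$ for $|t|\le1$, and hence for all $t$. Let $p_k$ be the Lagrange polynomials of the nodes $\lambda_k$, and put $w_k(t)=p_k(A(t))w$. These are polynomials in $t$ with
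\[
\sum_kw_k(t)=w,\qquad (A_0+tA_1)w_k(t)=\lambda_kw_k(t).
\]

Let $d$ be the largest of their degrees, and let $a_k$ be the coefficient of $t^d$ in $w_k$. Comparing coefficients of $t^{d+1}$ and $t^d$ gives $A_1a_k=0$ and $(A_0-\lambda_k)a_k\in\operatorname{im}A_1$. Since $A_1$ is diagonalizable, there is a projection $\Pi$ onto $\ker A_1$ along $\operatorname{im}A_1$. Then $\Pi A_0a_k=\lambda_ka_k$, so the nonzero $a_k$ are linearly independent. If $d\ge1$, this contradicts $\sum a_k=0$. So the $w_k$ are constant, with $A_0w_k=\lambda_kw_k$ and $A_1w_k=0$. Every $A_0^kw$ lies in their span.
\end{proof}

\begin{theorem}\label{thmD}
Let $G$ be a connected Lie group. Suppose that (\ref{ode}) satisfies the rank condition and that each $\ad Y_j$ is diagonalizable over $\C$. Then $\Sigma_\delta$ is accessible if and only if the vectors
\begin{equation}\label{kalman}
e^{k\delta\DD}\int_0^\delta e^{t\DD}Y_j\,dt,\qquad k\ge0,\ 1\le j\le m,
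\end{equation}
span $\g$ modulo $[\g,\g]$. In particular, if $G$ is semisimple, then $\Sigma_\delta$ is accessible for every $\delta>0$, and it is controllable whenever $\Fix_0(\phi_\delta)$ is compact. If $G$ is compact and semisimple, the rank condition alone makes $\Sigma_\delta$ controllable for every $\delta>0$.
\end{theorem}

\begin{proof}
Let $\h$ be the subalgebra attached to $\Sigma_\delta$. By (\ref{sampled}), its image in $\g/[\g,\g]$ is spanned by the vectors (\ref{kalman}). By Theorem \ref{rank}, we must show that $\h+[\g,\g]=\g$ implies $\h=\g$.

We use the following observation. In a finite-dimensional complex representation of $\g\rtimes\R\DD$, let $w$ be an eigenvector of $e^{\delta(\DD+tY_j)}$ for all $j$ and all small $t$. Then the line $\C w$ is $\g$-invariant. Indeed, by Lemma \ref{pencil} each $Y_j$ acts as a scalar on the span $W_0$ of the vectors $\DD^kw$. The elements of $\g$ that act as scalars on $W_0$ form a $\DD$-invariant subalgebra, which is $\g$ by the rank condition.

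Both $df$ and $\Ad(b(u))$ preserve $\h$. By (\ref{sampled}), the observation applies to a generator of $\bigwedge^d\h$ in $\bigwedge^d\g_\C$, where $d=\dim\h$. So $\h$ is an ideal.

Suppose that $\h\neq\g$, and let $\mathfrak r$ be the radical of $\g$. The algebra $\g/\h$ is perfect, so $\mathfrak q=\g/(\h+\mathfrak r)$ is nonzero and semisimple. The derivation $\DD$ preserves $\mathfrak r$ and is inner on $\g/\mathfrak r$, so it acts on $\mathfrak q$. Since $b(u)\in G_\h$ acts trivially on $\mathfrak q$, (\ref{sampled}) shows that $e^{\delta(\DD+\ad Y_u)}$ does not depend on $u$ there. By the observation, any eigenvector of this map spans a one-dimensional ideal of $\mathfrak q_\C$. This is impossible, so $\h=\g$.

The last assertions follow from Theorem \ref{thmB}, since on a compact group every $\ad Y$ is diagonalizable.
\end{proof}

\section{Examples}

\begin{example}\rm
Let $G=\mathrm{SL}_2(\R)$ and $f(g)=hgh^{-1}$ with $h\in\mathrm{GL}_2(\R)$, which is the class considered in \cite{source}. The group $\Fix_0(f)$ is compact exactly when $h$ has no real eigenvalue. By Theorem \ref{thmB}, accessibility implies controllability for all input maps exactly when
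\[
(\operatorname{tr}h)^2<4\det h .
\]
For the unipotent $h$ used in \cite{source}, the verification of openness therefore cannot be replaced by accessibility alone.

If $0<(\operatorname{tr}h)^2<4\det h$, the only nonzero proper $df$-invariant subalgebra is the centralizer of $h$. So $\Sigma$ is controllable if and only if some $b(u)$ does not commute with $h$. This applies to $b(u)=\left[\begin{smallmatrix}1&u^2\\0&1\end{smallmatrix}\right]$ on any interval $[-\varepsilon,\varepsilon]$, although $b'(0)=0$.
\end{example}

\begin{example}\rm
On $\mathrm{SL}_n(\R)$ the drift $f(g)=(g^{T})^{-1}$ has fixed point group $\mathrm{SO}(n)$, so controllability is equivalent to $\h=\g$.

On $\mathrm{Sp}(2n,\R)$, with Cartan decomposition $\mathfrak u(n)\oplus\mathfrak p$, let $\DD=\ad X$, where $X\in\mathfrak u(n)$ describes oscillators with frequencies $\omega_1,\dots,\omega_n>0$. The eigenvalues of $\DD$ on $\mathfrak p$ are $\pm i(\omega_j+\omega_k)$. Under the hypotheses of Theorem \ref{thmD}, $\Sigma_\delta$ is controllable whenever $\delta(\omega_j+\omega_k)\notin2\pi\Z$ for all $j\le k$. No condition on the differences $\omega_j-\omega_k$ is needed.
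\end{example}

\begin{example}\rm
Let $G$ be the group of maps $(p,q)\mapsto(e^tp+x,e^{-t}q+y)$ of the plane, and let $f$ be conjugation by $(p,q)\mapsto(q,p)$. Then $G_{\rm red}=\R$ and $f_{\rm red}=-\mathrm{id}$. The plane with its positive quadrant is a conal factor. So the second requirement in condition 3 of Theorem \ref{thmC} does not follow from the first.
\end{example}

\begin{example}\label{heis}\rm
Let $G$ be the Heisenberg group, with product and drift
\[
(p,q,z)(p',q',z')=\big(p+p',\,q+q',\,z+z'+\tfrac12(pq'-qp')\big),\qquad
f(p,q,z)=(-p,-q-\theta p,z).
\]
For every $\theta\in\R$, the group $\Fix_0(f_{\rm red})$ is trivial and there is no conal factor. Indeed, in a conal factor nilpotency would give $V^G\ne0$, so $\rho$ would be trivial and $V$ a quotient of $G_{\rm red}=\R^2$. Then $A$ would have only the eigenvalue $-1$ and could not preserve a nonzero pointed cone.

For $\theta=0$, Theorem \ref{thmC} shows that every accessible system is controllable, although $G_1$ is a closed line. So the condition of Theorem \ref{thmA} is not necessary in general.

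For $\theta=1$, the system with $b(u)=(u,0,0)$ is accessible by Theorem \ref{rank}. At each step the function $z-\frac12pq$ decreases by $\frac12p^2$, so the system is not controllable. Thus diagonalizability cannot be dropped from Theorem \ref{thmC}.
\end{example}

\begin{example}\rm
On $\mathrm{SL}_3(\R)$ take $\DD=\ad X$ and one control vector $Y$, where
\[
X+uY=\begin{bmatrix}0&1+u&0\\-1+u&0&u\\0&-u&0\end{bmatrix}.
\]
The summands $E_{12}+E_{21}$ and $E_{23}-E_{32}$ of $Y$ are eigenvectors of $\DD^2$ with eigenvalues $-4$ and $-1$. So a $\DD$-invariant subalgebra containing $Y$ contains both of them, and also $E_{11}-E_{22}$. Taking brackets, it contains $E_{12},E_{21},E_{23},E_{32}$, and the rank condition holds.

However, $X+uY$ has characteristic polynomial $\lambda^3+\lambda$ for every $u$. For $\delta=2\pi$ we get $b(u)=e^{2\pi(X+uY)}e^{-2\pi X}=I$, and the control has no effect on the sampled system. Here $Y$ is nilpotent, so the hypothesis on the control vectors cannot be dropped from Theorem \ref{thmD}.
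\end{example}

\end{document}
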